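\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\bth}{\bar{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rms}[1]{[\![#1]\!]}

\title{Sharp Finite-Time Convergence Rates of Decentralized Stochastic Approximation with Markovian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decentralized stochastic approximation, in which $N$ agents use Markovian samples and local communication to find the root of the average of their operators. For Lipschitz operators with a one-point strongly monotone average, Zeng, Doan, and Romberg proved a mean-square rate $\Ocal(\log^2(k)/k)$ whose constant deteriorates with the network. We determine the worst-case error of their method after the initial transient, and its range of valid step sizes, up to universal constants. With independent agents and mixing time $\tau$, the error is $\Ocal(\tau/(Nk))+\Ocal(1/k^2)$, and the graph affects only the second term. Collaboration also enlarges the step size: for condition number $\kappa$, the restriction caused by slow mixing is relaxed by a factor of order $\min\{N,\kappa\}$, and no larger gain is possible. The main tool is a family of trajectories that removes the samples of one agent, one sample at a time. The results allow dependent agents, unbounded additive noise, and time-varying graphs.
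\end{abstract}

\section{INTRODUCTION}
Stochastic approximation (SA) \cite{RM} solves an equation that can be evaluated only through noisy samples. Stochastic gradient descent (SGD) and Q-learning are two familiar instances. This paper concerns decentralized stochastic approximation (DCSA), as formulated by Zeng, Doan, and Romberg \cite{ZDR}, where the equation is spread over a network of $N$ agents.

Agent $i$ holds an operator $F_i:\mathcal{X}_i\times\R^d\to\R^d$ and observes a Markov process $\{X_i^k\}$ with stationary distribution $\mu_i$. Together the agents seek $\theta^*$ such that
\begin{equation}
\bar F(\theta^*)\triangleq\frac1N\sum_{i=1}^N\bar F_i(\theta^*)=0,\qquad \bar F_i(\theta)\triangleq\E_{X\sim\mu_i}[F_i(X,\theta)].\label{eq:root}
\end{equation}
We assume that such a point exists. Problems of this form arise when sensors or robots each record a trajectory and cannot pool their data. In Algorithm~\ref{alg}, an agent averages the estimates of its neighbors with weights $W_k(i,j)$ and adds a step computed from its own sample.

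\begin{algorithm}[ht]
\textbf{Input:} deterministic points $\theta_i^0\in\R^d$ and step sizes $\eps_k>0$.

\For{$k=0,1,2,\dots$ and every agent $i$}{
Receive $\theta_j^k$ from each neighbor $j$, observe $X_i^k$, and set
\begin{equation}
\theta_i^{k+1}=\sum_{j}W_k(i,j)\theta_j^k+\eps_kF_i(X_i^k,\theta_i^k).\label{eq:update}
\end{equation}}
\caption{Decentralized Stochastic Approximation \cite{ZDR}}\label{alg}
\end{algorithm}

Let $\tau$ be the mixing time of the data and $g$ the inverse spectral gap of the network. With the operator constants suppressed, the main theorem of \cite{ZDR} bounds the mean-square error by $\Ocal(Ng\tau\log^2(k)/k)$. Its constant step sizes must satisfy $\eps\tau\log(1/\eps)=\Ocal(1/(Ng^2))$.\footnote{In \cite{ZDR} the monotonicity constant refers to the sum of the operators, whereas ours refers to their average. This changes some factors of $N$. In neither normalization does the bound of \cite{ZDR} give a speedup in $N$.} These guarantees show no benefit from having more agents. Our aim is to find out how large the benefit is.

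\subsection{Main Contribution}
Let $L$ and $\alpha$ be the Lipschitz and monotonicity constants, and let $\kappa=L/\alpha$. We write $n$ for the effective number of independent data sources. Thus $n=N$ for independent agents, and $n=1$ when no independence is assumed.

First, Theorem~\ref{thm:upper} gives the last-iterate rate $\Ocal(\tau/(\alpha^2nk))+\Ocal(1/k^2)$. Even for $n=1$, this removes both logarithms and all dependence on the graph from the leading term of \cite{ZDR}. For $n=N$ it is a linear speedup.

Second, the theorem holds for step sizes up to a constant multiple of
\[
\min\Big\{\frac{1}{L\tau},\ \frac{n\alpha}{L^2\tau},\ \frac{\alpha}{L^2g}\Big\}.
\]
A single agent needs $\eps=\Ocal(\alpha/(L^2\tau))$ to be stable. Independent agents therefore shorten the burn-in caused by slow mixing, in addition to reducing the variance. To our knowledge, this effect has not been proved before for nonlinear Markovian SA, even with a central server.

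Third, Theorems~\ref{thm:lower} and \ref{thm:step} give matching lower bounds. Both the first-order and the second-order error terms are sharp in all parameters, and each of the three step size restrictions is needed.

\subsection{Related Work}
The analysis in \cite{ZDR} conditions on an iterate one mixing time in the past, following \cite{BRS,SY}. Wang and Zheng \cite{WZ} later obtained a near-optimal rate for a variant of DCSA with local updates. For a single agent, Haque and Maguluri \cite{HM} use the Poisson equation to obtain $\Ocal(1/k)$ without logarithms. Their theorem also covers general norms and periodic chains, which we do not treat.

The closest speedup results use a server. Khodadadian et al.\ \cite{KSJM} assume that every local mean map is a contraction, in an arbitrary norm. Their variance term is proportional to $\eps\tau_\eps^2/N$, where $\tau_\eps$ is of order $\tau\log(1/\eps)$. Zhu, Heath, and Mitra \cite{ZHM} work under the operator assumptions of \cite{ZDR} with independent agents. They prove the rate $1/(Nk)$, up to logarithms, for a server-based method whose correction step also removes the bias due to heterogeneity. Our rate needs no server or correction, has no logarithms, and comes with the optimal step size range.

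Much more is known about decentralized SGD with i.i.d.\ data \cite{KLBJS,POP,VMD}. In that setting, Takezawa, Koloskova, and Stich \cite{TKS} express the effect of noise through the whole spectrum of the network, and Vogels, Hendrikx, and Jaggi \cite{VHJ} show that collaboration permits larger step sizes. For convex local objectives, the bounds in \cite{KLBJS,TKS} have a milder dependence on $\kappa$ than ours. Our lower bounds show that this is impossible for general operators.

Several of our tools have precedents. Measuring the effect of one sample by a modified run is the idea behind algorithmic stability \cite{BE,HRS}, and a related decoupling is used for federated Q-learning in \cite{WJC}. Controlling past errors by their running maximum is in the spirit of the Razumikhin approach of \cite{ZDR} and the induction in \cite{Mitra}. Nonlinearity is used to turn local noise into bias in the lower bounds of \cite{GYM}.

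\section{FINITE-TIME ANALYSIS}
This section states the upper and lower bounds and explains the idea of the proof. We first fix the setting.

\subsection{Technical Assumptions and Notation}
The spaces $\mathcal X_i$ are standard Borel and the operators are measurable. Let $\Fcal_s$ be generated by the samples of all agents up to and including time $s$.

\begin{assump}\label{as:mix}
The agents are partitioned into clusters of size at most $m\le N$, and the data processes of the clusters are mutually independent. There is $\tau\ge1$ such that, for all $i$ and $k\ge s\ge0$,
\[
d_{TV}\big(P(X_i^k\in\cdot\mid\Fcal_s),\mu_i\big)\le4e^{-2(k-s)/\tau}\quad\text{almost surely}.
\]
\end{assump}
We set $n=N/m$. Taking a single cluster imposes no independence. Suppose that each $\{X_i^k\}$ is a uniformly ergodic Markov chain with respect to $\{\Fcal_k\}$, which is the property used in \cite{ZDR}. Let $t_{\rm mix}\ge1$ bound the mixing times at accuracy $1/4$. The distance to $\mu_i$ after $t$ steps is at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$ \cite{LP}, so $\tau=3t_{\rm mix}$ is valid. The chains may start anywhere.

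\begin{assump}\label{as:lip}
Every $F_i(x,\cdot)$ is $L$-Lipschitz. The noise $\xi_i(x)\triangleq F_i(x,\theta^*)-\bar F_i(\theta^*)$ has second moment at most $\nu_i^2<\infty$ under $\mu_i$ and under the law of each $X_i^k$.
\end{assump}
We measure noise and heterogeneity by any numbers $\nu,\zeta\ge0$ with
\[
\frac1N\sum_i\nu_i^2\le\nu^2,\qquad\frac1N\sum_i\|\bar F_i(\theta^*)\|^2\le\zeta^2.
\]
In \cite{ZDR} the noise $\xi_i$ is bounded, so the moment condition holds.

\begin{assump}\label{as:mono}
There is $\alpha>0$ with $\langle\bar F(\theta),\theta-\theta^*\rangle\le-\alpha\|\theta-\theta^*\|^2$ for all $\theta$.
\end{assump}
This gives $\kappa=L/\alpha\ge1$. The local operators need not be monotone or differentiable.

Let $J=\one\one^\top/N$ and $Q_{k,s}=W_{k-1}\cdots W_s-J$, with $Q_{k,k}=I-J$.
\begin{assump}\label{as:net}
The matrices $W_k$ are deterministic, nonnegative, and doubly stochastic. There is $g\ge1$ such that $\|Q_{k,s}\|\le2e^{-(k-s)/g}$ in spectral norm for all $k\ge s\ge0$.
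\end{assump}
For a fixed matrix with second singular value $\sigma_2<1$, as in \cite{ZDR}, one can take $g=1/(1-\sigma_2)$.

\medskip\noindent\textbf{Notation.} We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. With $\bth^k=\frac1N\sum_i\theta_i^k$, the optimality, consensus, and total errors are
\[
R_k=\E\|\bth^k-\theta^*\|^2,\quad S_k=\frac1N\sum_i\E\|\theta_i^k-\bth^k\|^2,\quad V_k=R_k+S_k=\frac1N\sum_i\E\|\theta_i^k-\theta^*\|^2.
\]

\subsection{Main Results}
The bounds involve the quantities
\[
K=\tau+\frac{\kappa\tau}{n}+\kappa g,\qquad H^2=g^2\zeta^2+g\min\{g,\tau\}\nu^2,\qquad\Delta=V_0+\eps_0^2\tau^2\nu^2,\qquad t_k=\alpha\sum_{s<k}\eps_s.
\]
Let $c_0\in(0,1/20]$ be the universal constant fixed in Section~\ref{sec:upper}. We call the step sizes \emph{admissible} if
\begin{equation}
\eps_0LK\le c_0\qquad\text{and}\qquad e^{-\alpha\eps_k/4}\eps_k\le\eps_{k+1}\le\eps_k\quad\text{for all }k.\label{eq:adm}
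\end{equation}
The two standard schedules are admissible.

\smallskip\noindent\textbf{Constant Step Size:} $\eps_k=\eps\le c_0/(LK)$.

\smallskip\noindent\textbf{Diminishing Step Size:} $\eps_k=4/(\alpha(k+k_0))$ with $k_0\ge4\kappa K/c_0$.

\begin{thm}\label{thm:upper}
Under Assumptions~\ref{as:mix}--\ref{as:net} and \eqref{eq:adm}, for all $k\ge0$ and every agent $i$,
\begin{align}
V_k&\lesssim U_k\triangleq e^{-t_k/2}\Delta+\frac{\eps_k\tau\nu^2}{\alpha n}+\kappa^2\eps_k^2H^2,\label{eq:main}\\
\E\|\theta_i^k-\theta^*\|^2&\lesssim Ne^{-t_k/2}\Delta+\frac{\eps_k\tau\nu^2}{\alpha n}+(\kappa^2+N)\eps_k^2H^2.\label{eq:agent}
\end{align}
In particular, the constant and diminishing step sizes give, respectively,
\[
V_k\lesssim e^{-\alpha\eps k/2}\Delta+\frac{\eps\tau\nu^2}{\alpha n}+\kappa^2\eps^2H^2,\qquad
V_k\lesssim\frac{\tau\nu^2}{\alpha^2n(k+k_0)}+\frac{k_0^2\Delta+\kappa^2H^2/\alpha^2}{(k+k_0)^2}.
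\]
\end{thm}

One may also hold the step at $c_0/(LK)$ until the first term of \eqref{eq:main} is small, and then follow the diminishing schedule from the same step size. This sequence is admissible and reaches $V_k\le\delta$ after
\begin{equation}
\Ocal\bigg(\Big(\kappa\tau+\frac{\kappa^2\tau}{n}+\kappa^2g\Big)\log\Big(2+\frac\Delta\delta\Big)+\frac{\tau\nu^2}{\alpha^2n\delta}+\frac{\kappa H}{\alpha\sqrt\delta}\bigg)\label{eq:complexity}
\end{equation}
iterations.

For the lower bounds, fix $(N,m,\tau,g,L,\alpha,\nu,\zeta)$ with $N$ even and divisible by $m$. Let $\mathcal P$ be the class of problems, in any dimension, that satisfy Assumptions~\ref{as:mix}--\ref{as:net} with these parameters.

\begin{thm}\label{thm:lower}
Let $\kappa\ge2$, let the step sizes be admissible, and start all agents at $\theta^*$. For every $k$ with $t_k\ge1$,
\[
\sup_{\mathcal P}V_k\gtrsim\frac{\eps_k\tau\nu^2}{\alpha n}+\kappa^2\eps_k^2H^2,\qquad
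\sup_{\mathcal P}\max_i\E\|\theta_i^k-\theta^*\|^2\gtrsim\frac{\eps_k\tau\nu^2}{\alpha n}+(\kappa^2+N)\eps_k^2H^2.
\]
\end{thm}

\begin{thm}\label{thm:step}
Let $\kappa\ge10^4$ and $\nu=\zeta=0$. For every constant step size $\eps>0$, there is a scalar linear problem in $\mathcal P$, initialized with $V_0=1$, such that
\begin{enumerate}
\item $\sup_kV_k\ge e^{\eps L\tau/10}$;
\item $V_k\to\infty$ if $\eps L(\kappa\tau/n+\kappa g)\ge10^4$.
\end{enumerate}
\end{thm}

When $\nu=\zeta=0$, \eqref{eq:main} implies $V_k\lesssim V_0$. By Theorem~\ref{thm:step}, such a bound forces $\eps LK=\Ocal(1)$. The first condition in \eqref{eq:adm} is therefore optimal up to its constant. All examples in both theorems use finite Markov chains and a fixed symmetric matrix, so they lie in the setting of \cite{ZDR}. We have not optimized the numerical constants.

\subsection{Main Technical Challenges}
Take $\theta^*=0$ and put $D_i(x,\theta)=F_i(x,\theta)-\bar F_i(\theta)$. The difficult term in the recursion for $R_k$ is
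\begin{equation}
B_k=\frac1N\sum_i\E\big\langle\bth^k,D_i(X_i^k,\bth^k)\big\rangle,\label{eq:B}
\end{equation}
which would vanish for i.i.d.\ samples.

\smallskip\noindent\textbf{Markovian Samples:} The usual argument replaces $\bth^k$ by an old iterate that is almost independent of $X_i^k$. The required lag introduces a logarithm. Moreover, the mean drift alone can move the iterate by $\eps\tau L\|\bth^k\|$ in one mixing time, however large $N$ is. This contributes $\eps\tau L^2R_k$ to the estimate of $B_k$, which can be absorbed only if $\eps\lesssim\alpha/(L^2\tau)$.

\smallskip\noindent\textbf{Leave-One-Out Trajectories:} To decouple $\bth^k$ from $X_i^k$, it is enough to remove the recent samples of the cluster of $i$. We therefore let that cluster switch to its mean operators at time $s$, while everyone else continues as before. Moving the switch from $s$ to $s+1$ changes the final average by only about $\eps/n$, because the weights do not increase the sum of the agents' discrepancies. The correlation of this change with $X_i^k$ decays geometrically in $k-s$. Summing over $s$ gives the factor $\eps\tau/n$, with no logarithm and no linearization.

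\smallskip\noindent\textbf{Unbounded Operators:} The resulting estimates involve all earlier errors. We express them through $\max_kV_k/U_k$ and show that this maximum satisfies an inequality that bounds it.

\subsection{Time-Varying \& Directed Communication Graphs}
Assumption~\ref{as:net} does not require symmetry, so it includes directed graphs with doubly stochastic weights. If every product of $b$ consecutive matrices is within $1-p$ of $J$ in spectral norm, where $0<p\le1$, it holds with $g=2b/p$. In particular, averaging at a server once every $b$ steps gives $g=2b$.

For a specific graph, the noise term in $H$ can be refined. The following is a Markovian counterpart of the spectral bound in \cite{TKS}.

\begin{prop}\label{prop:spec}
In Theorem~\ref{thm:upper}, suppose that $m=1$, $\nu_i\le\nu$, and $X_i^k\sim\mu_i$ for all $i,k$. Let $W_k=W$ be symmetric with eigenvalues $1,\lambda_2,\dots,\lambda_N$, and put $g_j=1/(1-|\lambda_j|)$ and $g=\max_{j\ge2}g_j$. Then \eqref{eq:main} holds with $H^2$ replaced by
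\[
g^2\zeta^2+\frac{\nu^2}{N}\sum_{j=2}^Ng_j\min\{g_j,\tau\}.
\]
\end{prop}

\section{APPLICATIONS}
We revisit the two applications of \cite{ZDR}, with independent agents.

\subsection{Decentralized Markov Chain Gradient Descent}
Let $F_i(x,\theta)=-\nabla_\theta f_i(x,\theta)$, where each $f_i(x,\cdot)$ is $L$-smooth and the gradient noise at $\theta^*$ has bounded second moments. Assumption~\ref{as:mono} is the restricted secant inequality for the average objective, and the local losses may be nonconvex. Theorem~\ref{thm:upper} gives each agent the error $\Ocal(\tau\nu^2/(\alpha^2Nk))+\Ocal(1/k^2)$. If the local objectives share a minimizer, as in well-specified system identification, then $\zeta=0$. The last term of \eqref{eq:main} is then dominated by the middle one once $k+k_0\gtrsim N\kappa^2g\min\{1,g/\tau\}$.

\subsection{Decentralized Q Learning}
Suppose that agent $i$ observes transitions $x=(s,a,s')$ from a finite, irreducible, aperiodic chain. With features $\|\phi(s,a)\|\le1$, rewards $|r_i|\le1$, and discount $\gamma<1$, its operator is
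\[
F_i(x,\theta)=\phi(s,a)\Big(r_i(s,a)+\gamma\max_{a'}\phi(s',a')^\top\theta-\phi(s,a)^\top\theta\Big).
\]
It need not be differentiable, but Assumption~\ref{as:lip} holds with $L=2$ and $\nu,\zeta\lesssim G\triangleq1+\|\theta^*\|$. As in \cite{ZDR}, monotonicity is a hypothesis on the behavior policies. Under it, \eqref{eq:complexity} bounds the number of samples per agent by
\[
\Ocal\bigg(\Big(\frac\tau\alpha+\frac{\tau}{N\alpha^2}+\frac g{\alpha^2}\Big)\log\Big(2+\frac\Delta\delta\Big)+\frac{\tau G^2}{N\alpha^2\delta}+\frac{gG}{\alpha^2\sqrt\delta}\bigg).
\]

\section{Proof of Main Theorems}
\subsection{Preliminaries}
We translate so that $\theta^*=0$. For a random vector $Y$, let $\|Y\|_2=(\E\|Y\|^2)^{1/2}$. For a random $N\times d$ matrix $Z$, let $\rms{Z}=(\E\|Z\|_F^2/N)^{1/2}$. All iterates are square integrable by Assumption~\ref{as:lip} and induction.

If $U_0=0$, then $V_0=\nu=\zeta=0$ and the iterates stay at $0$. Otherwise every $U_k$ is positive. Fix a horizon $T$ and define
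\[
M=\max_{k\le T}\frac{V_k}{U_k},\qquad A_k=\nu+L\sqrt{MU_k},\qquad\ell=L\eps_0,\qquad\eta=\ell K.
\]
The lemmas below use only $\eta\le1/20$ and the second condition in \eqref{eq:adm}. Their constants do not depend on $c_0$ or $T$.

For $s\le k$, we have $\eps_s\le e^{(t_k-t_s)/4}\eps_k$ and $t_k-t_s\le\ell(k-s)$. Hence
\begin{equation}
\eps_s\le e^{\ell(k-s)}\eps_k,\qquad U_s\le e^{(t_k-t_s)/2}U_k\le e^{\ell(k-s)}U_k,\qquad\Delta\le e^{\ell k}U_k.\label{eq:slow}
\end{equation}
For $1\le a\le\max\{\tau,g\}$ and $j\ge0$, the bound $\ell\le1/(20a)$ gives
\begin{equation}
e^{10\ell j}e^{-j/a}\le e^{-j/(2a)},\qquad\sum_{j\ge0}e^{-j/(2a)}\le3a.\label{eq:geo}
\end{equation}

Let $\Ccal(i)$ be the cluster of $i$. Let $\Gcal_{i,s}$ be generated by the samples of $\Ccal(i)$ up to time $s$ and by \emph{all} samples of the other clusters. Put $\psi_i(x,y)=\langle y,D_i(x,y)\rangle$.

\begin{lem}\label{lem:mix}
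Let $0\le s\le k$.

a) $\big\|\E[\xi_i(X_i^k)\mid\Fcal_s]\big\|_2\le4e^{-(k-s)/\tau}\nu_i$.

b) If $Y,Y'$ are square integrable and $\Gcal_{i,s}$-measurable, then
\[
\big|\E[\psi_i(X_i^k,Y)-\psi_i(X_i^k,Y')]\big|\le8e^{-(k-s)/\tau}\|Y-Y'\|_2\big(\nu_i+L\|Y\|_2+L\|Y'\|_2\big).
\]
\end{lem}

The next lemma is the leave-one-out estimate. The factor $1/n$ multiplies all of $A_k^2$, including the part proportional to the error. This is what enlarges the step size.

\begin{lem}\label{lem:loo}
For $k\le T$, the term \eqref{eq:B} satisfies
$\displaystyle|B_k|\lesssim\frac{\eps_k\tau}{n}A_k^2+e^{-k/(2\tau)}A_k\sqrt{R_k}$.
\end{lem}

\begin{lem}\label{lem:cons}
For $k\le T$, we have $S_k\lesssim e^{-2k/g}S_0+\eps_k^2H^2+(\eps_kLg)^2MU_k$.
\end{lem}

\begin{lem}\label{lem:opt}
For all $k\ge0$,
\[
R_{k+1}\le(1-\alpha\eps_k)R_k+\alpha\eps_k\kappa^2S_k+2\eps_k|B_k|+2\eps_k^2\Big(\frac{\nu^2}n+16e^{-2k/\tau}\nu^2+L^2V_k\Big).
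\]
\end{lem}
The four lemmas and Proposition~\ref{prop:spec} are proved in the appendix.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
Each of $\eps_kL\tau$, $\eps_kL\kappa\tau/n$, and $\eps_kL\kappa g$ is at most $\eta$. Set
\[
\Lambda=1+\sqrt M+\eta M,\qquad b_k=\frac{e^{-k/g}}g+\frac{e^{-k/(4\tau)}}\tau,\qquad\text{so that}\quad\sum_{k\ge0}b_k\le7.
\]
For $k<T$, we show that each error term in Lemma~\ref{lem:opt} is $\lesssim(\alpha\eps_k+b_k)\Lambda U_k$.

Since $\alpha\eps_k\kappa^2\le1/g$ and $S_0\le\Delta\le e^{\ell k}U_k$, Lemma~\ref{lem:cons} gives
\[
\alpha\eps_k\kappa^2S_k\lesssim b_kU_k+\alpha\eps_k(1+\eta^2M)U_k.
\]
The two terms from Lemma~\ref{lem:loo} satisfy
\begin{align*}
\frac{\eps_k^2\tau}nA_k^2&\le2\alpha\eps_k\Big(\frac{\eps_k\tau\nu^2}{\alpha n}+\frac{\eps_kL\kappa\tau}nMU_k\Big)\le2\alpha\eps_k(1+\eta M)U_k,\\
\eps_ke^{-k/(2\tau)}A_k\sqrt{R_k}&\le\frac{e^{-k/(2\tau)}}\tau\Big(\sqrt{\Delta MU_k}+\eta MU_k\Big)\le b_k(\sqrt M+\eta M)U_k.
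\end{align*}
The second line uses $R_k\le MU_k$, $\eps_k\tau\nu\le\sqrt\Delta$, and \eqref{eq:slow}. The remaining terms obey
\[
\frac{\eps_k^2\nu^2}n\le\alpha\eps_kU_k,\qquad\eps_k^2e^{-2k/\tau}\nu^2\le\frac{e^{-2k/\tau}\Delta}{\tau^2}\le b_kU_k,\qquad\eps_k^2L^2V_k\le\alpha\eps_k\eta MU_k.
\]

Put $x_k=R_k/U_k$. Dividing Lemma~\ref{lem:opt} by $U_{k+1}\ge e^{-\alpha\eps_k/2}U_k$ and using $\alpha\eps_k\le1$, we obtain
\[
x_{k+1}\le\Big(1-\frac{\alpha\eps_k}4\Big)x_k+C(\alpha\eps_k+b_k)\Lambda
\]
for a universal $C$. As $x_0\le1$, induction gives $x_k\le1+C\Lambda(4+\sum_{s<k}b_s)\lesssim\Lambda$ for all $k\le T$. Lemma~\ref{lem:cons} and \eqref{eq:slow} also give $S_k\lesssim\Lambda U_k$. Adding the two bounds and maximizing over $k\le T$ yields
\[
M\le C_1\big(1+\sqrt M+\eta M\big)
\]
with $C_1$ universal. Choose $c_0=\min\{1/20,1/(2C_1)\}$. Since $M$ is finite, $\eta\le c_0$ implies $M\le2C_1(1+\sqrt M)$, and so $M\le\max\{1,16C_1^2\}$. The horizon was arbitrary, which proves \eqref{eq:main}.

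For an individual agent, observe that $\eps_kL\kappa g\le1$ and
\[
(\eps_kLg)^2\frac{\eps_k\tau\nu^2}{\alpha n}=\eps_k^2g\nu^2\cdot\frac{\eps_kL\kappa g\tau}n\le\eps_k^2g\nu^2\min\{g,\tau\}.
\]
Lemma~\ref{lem:cons} therefore improves to $S_k\lesssim e^{-t_k/2}\Delta+\eps_k^2H^2$. Now \eqref{eq:agent} follows from $\E\|\theta_i^k\|^2\le2R_k+2NS_k$. Finally, the constant step size has $t_k=\alpha\eps k$, and the diminishing one has $t_k\ge4\log((k+k_0)/k_0)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
It suffices to give a separate example for each term. Let $\beta=L/2$ and $\lambda=e^{-1/g}$, and take $W_k=W=\lambda I+(1-\lambda)J$. Fix $v\in\{\pm1\}^N$ with $\sum_iv_i=0$. Every example has $\bar F(\theta)=-\alpha\theta$ and Lipschitz constant at most $\alpha+\beta\le L$.

The recursion $y^{k+1}=(W-\alpha\eps_kI)y^k+\eps_kf^k$ with $y^0=0$ has the solution
\begin{equation}
y_i^k=\sum_{s<k}\big(q_{k,s}f_i^s+(p_{k,s}-q_{k,s})\bar f^s\big),\qquad\bar y^k=\sum_{s<k}p_{k,s}\bar f^s,\label{eq:resp}
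\end{equation}
where bars denote averages over the agents, and
\[
p_{k,s}=\eps_s\prod_{t=s+1}^{k-1}(1-\alpha\eps_t),\qquad q_{k,s}=\eps_s\prod_{t=s+1}^{k-1}(\lambda-\alpha\eps_t).
\]
Admissibility gives $\lambda-\alpha\eps_t\ge\lambda(1-\frac1{2g})\ge e^{-2/g}$ and $p_{k,s}\le\eps_ke^{(t_k-t_s)/4-(t_k-t_{s+1})}$. Thus, for every pair $s<k$,
\begin{equation}
0\le q_{k,s}\le p_{k,s}\le2\eps_k,\qquad\text{and}\qquad q_{k,s}\ge e^{-8}\eps_k\ \text{ if }k-s\le4g.\label{eq:pq}
\end{equation}

Now fix $k$ with $t_k\ge1$, and let $\mathcal I=\{s<k:t_k-t_s\le1\}$. On $\mathcal I$ we have $\eps_k\le\eps_s\le2\eps_k$ and $p_{k,s}\ge e^{-2}\eps_k$. Also $\sum_{s\in\mathcal I}\alpha\eps_s\ge1-\alpha\eps_0\ge1/2$, so
\[
|\mathcal I|\ge\frac1{4\alpha\eps_k}\ge5\kappa K\ge\max\{\tau,20g\}.
\]
The set $\mathcal I'=\{s\in\mathcal I:s\ge4g\}$ contains at least half of $\mathcal I$. Hence
\begin{equation}
\beta\sum_{s\in\mathcal I'}p_{k,s}\gtrsim\kappa.\label{eq:amp}
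\end{equation}

By a \emph{sign chain} we mean the chain on $\{\pm1\}$ that keeps its state with probability $(1+\rho)/2$, where $\rho=e^{-2/\tau}$. It satisfies the mixing condition of Assumption~\ref{as:mix}, and in stationarity $\E[X^sX^t]=\rho^{|s-t|}$. Over any $a$ consecutive times,
\begin{equation}
\sum_{s,t}\rho^{|s-t|}\ge e^{-2}a\min\{a,\tau\},\label{eq:corr}
\end{equation}
as one sees by keeping the pairs with $|s-t|<\tau$.

\smallskip\noindent\textbf{Variance:} Use $n$ clusters of size $m$, each sharing one stationary sign chain, and let $F_i(x,\theta)=-\alpha\theta+\nu x$. By \eqref{eq:resp} and \eqref{eq:corr},
\[
R_k=\frac{\nu^2}n\sum_{s,t<k}p_{k,s}p_{k,t}\rho^{|s-t|}\gtrsim\frac{\nu^2}n\eps_k^2|\mathcal I|\tau\gtrsim\frac{\eps_k\tau\nu^2}{\alpha n}.
\]

\noindent\textbf{Bias from Heterogeneity:} For $\theta=(y,z)\in\R^2$, let $F_i=(-\alpha y+\zeta v_i,\,-\alpha z+\beta v_iy)$. Then $v_iy_i^s=\zeta\sum_{t<s}q_{s,t}$. This is always nonnegative, and it is $\gtrsim\eps_kg\zeta$ on $\mathcal I'$ by \eqref{eq:pq}. Applying \eqref{eq:resp} to $z$ and using \eqref{eq:amp} gives $\bar z^k\gtrsim\kappa\eps_kg\zeta$. So $R_k\gtrsim\kappa^2\eps_k^2g^2\zeta^2$.

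\smallskip\noindent\textbf{Bias from Noise:} The term $\kappa^2\eps_k^2g\min\{g,\tau\}\nu^2$ is at most $\eps_k\tau\nu^2/\alpha$. For $N<8e^8$ it is thus covered by the variance example, and we may assume $N\ge8e^8$.

Let $u=\lceil\min\{g,\tau\}/2\rceil$, so that $u\le g$ and $u-1<\tau/2$. Each agent with $v_i=1$ draws independent vectors $\omega_i^t$, $t>-u$, uniformly from the signed coordinate vectors of $\R^{d-1}$. Its state and noise are
\[
X_i^t=(\omega_i^{t-u+1},\dots,\omega_i^t),\qquad f_i(X_i^t)=\frac\nu{\sqrt u}\sum_{j=0}^{u-1}\omega_i^{t-j}.
\]
The other agents have $f_i=0$. The noise is centered with second moment at most $\nu^2$. The chain mixes exactly after $u$ steps, and the bound in Assumption~\ref{as:mix} exceeds $1$ for shorter lags. For $\theta=(y,z)\in\R^{d-1}\times\R$, set
\[
F_i(x,\theta)=\big(-\alpha y+f_i(x),\,-\alpha z+\beta v_i\varphi(y)\big),\quad\varphi(y)=\operatorname{dist}\big(y,[-h,h]^{d-1}\big),\quad h=\tfrac12e^{-8}\eps_k\nu\sqrt u.
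\]
The function $\varphi$ is $1$-Lipschitz and nondecreasing in the absolute value of each coordinate.

Choose $d$ so large that, with probability at least $1/2$, all vectors drawn up to time $k$ lie on distinct axes. We work on this event. By \eqref{eq:resp}, the agents with $v_i=-1$ have the same $y_i^s$. An agent with $v_i=1$ has, in addition, contributions of the same sign on its own axes. Hence $\sum_iv_i\varphi(y_i^s)\ge0$ for all $s\le k$.

Let $s\in\mathcal I'$. If $v_i=-1$, then \eqref{eq:pq} bounds every coordinate of $y_i^s$ in absolute value by $4\eps_k\nu\sqrt u/N\le h$, so $\varphi(y_i^s)=0$. If $v_i=1$, each $\omega_i^t$ with $s-4g\le t\le s-u$ has entered $u$ times with weight at least $e^{-8}\eps_k$. Its coordinate has absolute value at least $2h$. There are at least $g$ such $t$, so $\varphi(y_i^s)\ge h\sqrt g$. By \eqref{eq:amp}, $\bar z^k\gtrsim\kappa h\sqrt g$ on the event, and therefore
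\[
R_k\gtrsim\kappa^2\eps_k^2g\min\{g,\tau\}\nu^2.
\]
This completes the first assertion.

\smallskip\noindent\textbf{Individual Agents:} Since $\max_i\E\|\theta_i^k\|^2\ge V_k$, only the term $N\eps_k^2H^2$ remains. Give agent $1$ a stationary sign chain, and let
\[
F_1(x,\theta)=-\alpha\theta+\zeta\sqrt{N-1}+\nu\sqrt N\,x,\qquad F_i(x,\theta)=-\alpha\theta-\frac{\zeta}{\sqrt{N-1}}\quad(i\ge2).
\]
By \eqref{eq:resp}, \eqref{eq:pq}, and \eqref{eq:corr},
\[
\E|\theta_1^k|^2\ge(N-1)\zeta^2\Big(\sum_{s<k}q_{k,s}\Big)^2+N\nu^2\sum_{s,t<k}q_{k,s}q_{k,t}\rho^{|s-t|}\gtrsim N\eps_k^2H^2.
\]
This proves the second assertion. \qed

\subsection{Proof of Theorem~\ref{thm:step}}
We keep $\beta,\lambda,v,\rho$ as above and start every agent at $1$.

\smallskip\noindent\textbf{Case $\eps L\kappa g>8$:} Take $W=\lambda I+(1-\lambda)J$ and $F_i(\theta)=(-\alpha+\beta v_i)\theta$. On the span of $\one$ and $v$, the update is the symmetric matrix
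\[
A=\begin{pmatrix}1-\eps\alpha&\eps\beta\\\eps\beta&\lambda-\eps\alpha\end{pmatrix},\qquad\det(A-I)=\eps\alpha(1-\lambda)-\eps^2(\beta^2-\alpha^2)\le\eps\Big(\frac\alpha g-\frac{\eps L^2}8\Big)<0.
\]
So $A$ has an eigenvalue larger than $1$. Its eigenvector has a nonzero first coordinate because $\eps\beta\ne0$. Hence $V_k\to\infty$, and both claims hold.

\smallskip\noindent\textbf{Case $\eps L\kappa g\le8$:} Here $\eps L\le1/8$ and $\eps^2L^2\le8\eps\alpha$. Take $W=J$ and $F_i(x,\theta)=(-\alpha+\beta x)\theta$. Each of the $n$ clusters shares one sign chain started at $+1$.

We claim that $\bth^k>0$ and $|\theta_i^k-\bth^k|\le8\eps L\bth^k$ for all $i,k$. If this holds at time $k$, then $|\theta_i^k|\le2\bth^k$. It follows that $\bth^{k+1}\ge\frac34\bth^k$ and $|\theta_i^{k+1}-\bth^{k+1}|\le4\eps L\bth^k$, which closes the induction. With $\bar X^k=\frac1N\sum_iX_i^k$, the claim gives
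\[
\bth^{k+1}\ge(1+w)\bth^k,\qquad w=\eps\beta\bar X^k-\eps\alpha-8\eps^2L^2,\qquad|w|\le2\eps L\le\tfrac14.
\]
Using $\log(1+w)\ge w-w^2$ and $12\eps^2L^2\le96\eps\alpha$, we get
\begin{equation}
\bth^k\ge\exp\Big(\eps\beta\sum_{s<k}\bar X^s-97\eps\alpha k\Big).\label{eq:growth}
\end{equation}
For $s<\tau$ we have $\E\bar X^s=\rho^s\ge e^{-2}$. At $k=\lceil\tau\rceil$, Jensen's inequality and $\kappa\ge10^4$ give $\E\bth^k\ge e^{\eps L\tau/20}$. The first claim follows from $V_k\ge(\E\bth^k)^2$.

For the second claim, let $h=\eps\beta/n\le1$ and let $P$ be the transition matrix of a sign chain. The positive matrix $P\operatorname{diag}(e^h,e^{-h})$ has trace $(1+\rho)\cosh h$ and determinant $\rho$. Its largest eigenvalue $\chi$ therefore exceeds $1$ and satisfies
\[
(\chi-1)(\chi-\rho)=\chi(1+\rho)(\cosh h-1)\ge h^2/2.
\]
Since $\chi-\rho\le(\chi-1)+2/\tau$, this forces $\chi-1\ge\min\{h/2,h^2\tau/8\}$. The hypothesis gives $\eps L\kappa\tau/n\ge10^4-8$, so
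\[
n\log\chi\ge\frac n2\min\Big\{\frac h2,\frac{h^2\tau}8\Big\}=\eps\alpha\min\Big\{\frac\kappa8,\frac{\eps L\kappa\tau}{64n}\Big\}>97\eps\alpha.
\]
By the Perron--Frobenius theorem, one chain satisfies $\frac1k\log\E\exp(h\sum_{s<k}X^s)\to\log\chi$. The $n$ chains are independent, so \eqref{eq:growth} shows that $\E\bth^k\to\infty$. \qed

\section{CONCLUSION}
We have determined, up to universal constants, the worst-case mean-square error of DCSA after its initial transient and the step sizes for which this error bound holds. Independent agents divide the leading error by $N$ and relax the step size restriction due to mixing by a factor of order $\min\{N,\kappa\}$. The lower bounds concern Algorithm~\ref{alg}, and methods with tracking or acceleration may have better higher-order terms. Other open directions are chains whose transitions depend on the iterates and weights that are not doubly stochastic.

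\appendix
\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:mix}}
Let $\pi$ be the conditional law of $X_i^k$ given the samples of $\Ccal(i)$ up to time $s$. Since the clusters are independent, $\pi$ is also its conditional law given $\Fcal_s$, and given $\Gcal_{i,s}$. Write $r=e^{-(k-s)/\tau}$. The measure $|\pi-\mu_i|$ has total mass at most $\min\{2,8r^2\}\le4r$.

Part a) is the classical covariance estimate under uniform mixing \cite{Ibr}. As $\xi_i$ is centered under $\mu_i$, the Cauchy--Schwarz inequality gives
\[
\Big\|\int\xi_i\,d\pi\Big\|^2=\Big\|\int\xi_i\,d(\pi-\mu_i)\Big\|^2\le8r^2\int\|\xi_i\|^2\,d(\pi+\mu_i).
\]
The right side has expectation at most $16r^2\nu_i^2$.

For b), write $\psi_i(x,y)=\langle y,\xi_i(x)\rangle+\tilde\psi(x,y)$, where $\tilde\psi(x,y)=\langle y,D_i(x,y)-D_i(x,0)\rangle$. By a), the first part contributes at most $4r\nu_i\|Y-Y'\|_2$. The function $\tilde\psi(\cdot,y)$ is centered under $\mu_i$. Since $D_i(x,\cdot)$ is $2L$-Lipschitz,
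\[
|\tilde\psi(x,y)-\tilde\psi(x,y')|\le2L\|y-y'\|(\|y\|+\|y'\|).
\]
Condition on $\Gcal_{i,s}$ and integrate against $\pi-\mu_i$. The second part then contributes at most $8rL\,\E[\|Y-Y'\|(\|Y\|+\|Y'\|)]$, and Cauchy--Schwarz finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:loo}}
Fix $k$. For an agent $i$ and $0\le s\le k$, define run $(i,s)$ of the algorithm as follows. It uses the original initial points and samples, except that each $j\in\Ccal(i)$ replaces $F_j(X_j^t,\cdot)$ by $\bar F_j$ in all iterations $t\ge s$. Let $y_{i,s}$ be the network average of this run at time $k$, and let $Y_s$ be the matrix with rows $y_{1,s},\dots,y_{N,s}$. These vectors are square integrable, and $y_{i,k}=\bth^k$. The vector $y_{i,s}$ uses samples of $\Ccal(i)$ only from times before $s$. Hence $y_{i,s}$ and, for $s<k$, $y_{i,s+1}$ are $\Gcal_{i,s}$-measurable.

\smallskip\noindent\emph{Effect of one sample.} For $s<k$, runs $(i,s)$ and $(i,s+1)$ agree with the original run through time $s$. At time $s+1$ they differ only at the agents $j\in\Ccal(i)$, by $\eps_sD_j(X_j^s,\theta_j^s)$. From then on they apply identical update maps. Since $W_t$ is nonnegative with unit column sums, each map is $(1+\ell)$-Lipschitz in the norm $\sum_j\|\theta_j\|$. Thus, on every sample path,
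\[
\|y_{i,s+1}-y_{i,s}\|\le\frac{\eps_s}Ne^{\ell(k-s)}\sum_{j\in\Ccal(i)}\|D_j(X_j^s,\theta_j^s)\|.
\]
For any numbers $a_j$, we have $\sum_i(\sum_{j\in\Ccal(i)}a_j)^2\le m^2\sum_ja_j^2$. Also $\|D_j(x,\theta)\|\le\|\xi_j(x)\|+2L\|\theta\|$. Together with \eqref{eq:slow}, these facts give
\begin{equation}
\rms{Y_{s+1}-Y_s}\le\frac{\eps_s}ne^{\ell(k-s)}\big(\nu+2L\sqrt{V_s}\big)\le\frac{2\eps_k}ne^{3\ell(k-s)}A_k.\label{eq:influence}
\end{equation}
Summing backward from $\rms{Y_k}=\sqrt{R_k}$, we find
\begin{equation}
\rms{Y_s}\le\sqrt{R_k}+\frac{2\eps_k}n(k-s)e^{3\ell(k-s)}A_k,\qquad L\rms{Y_s}\le3e^{4\ell(k-s)}A_k.\label{eq:size}
\end{equation}
The second bound uses $L\sqrt{R_k}\le A_k$ and $L\eps_k(k-s)\le e^{\ell(k-s)}$.

\smallskip\noindent\emph{Summing the effects.} We have the identity
\[
B_k=\frac1N\sum_i\E\,\psi_i(X_i^k,y_{i,0})+\sum_{s=0}^{k-1}\frac1N\sum_i\E\big[\psi_i(X_i^k,y_{i,s+1})-\psi_i(X_i^k,y_{i,s})\big].
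\]
Apply Lemma~\ref{lem:mix}b) to each difference and then Cauchy--Schwarz over $i$. By \eqref{eq:influence}, \eqref{eq:size}, and \eqref{eq:geo}, the double sum is at most, in absolute value,
\[
8\sum_{s<k}e^{-(k-s)/\tau}\rms{Y_{s+1}-Y_s}\big(\nu+L\rms{Y_s}+L\rms{Y_{s+1}}\big)\lesssim\frac{\eps_kA_k^2}n\sum_{j\ge1}e^{7\ell j-j/\tau}\lesssim\frac{\eps_k\tau}nA_k^2.
\]
For the first term, use Lemma~\ref{lem:mix}b) with $s=0$ and $Y'=0$, noting that $\psi_i(x,0)=0$. Its absolute value is at most
\[
8e^{-k/\tau}\rms{Y_0}\big(\nu+L\rms{Y_0}\big)\lesssim e^{-k/(2\tau)}\Big(A_k\sqrt{R_k}+\frac{\eps_kk}nA_k^2\Big).
\]
The lemma follows because $ke^{-k/(2\tau)}\le\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:cons}}
Let $\Theta^s$, $\mathbf F^s$, and $\Xi^s$ have rows $\theta_i^s$, $F_i(X_i^s,\theta_i^s)$, and $\xi_i(X_i^s)$. Unrolling \eqref{eq:update} gives
\[
(I-J)\Theta^k=Q_{k,0}(I-J)\Theta^0+\sum_{s<k}\eps_sQ_{k,s+1}(\mathbf F^s-\Xi^s)+Z_k,\qquad Z_k=\sum_{s<k}\eps_sQ_{k,s+1}\Xi^s.
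\]
We have $\rms{\mathbf F^s-\Xi^s}\le\zeta+L\sqrt{V_s}$. By Assumption~\ref{as:net}, \eqref{eq:slow}, and \eqref{eq:geo},
\[
\sqrt{S_k}\lesssim e^{-k/g}\sqrt{S_0}+\eps_kg\big(\zeta+L\sqrt{MU_k}\big)+\rms{Z_k}.
\]
Put $w_s=\eps_s\|Q_{k,s+1}\|\lesssim\eps_ke^{-(k-s)/(2g)}$. Expand $\|Z_k\|_F^2$, and condition the term indexed by $s\le t$ on $\Fcal_s$. Lemma~\ref{lem:mix}a) yields
\begin{equation}
\rms{Z_k}^2\le8\nu^2\sum_{t<k}w_t\sum_{s\le t}w_se^{-(t-s)/\tau}\lesssim\eps_k^2\nu^2g\min\{g,\tau\}.\label{eq:Z}
\end{equation}
Indeed, the inner sum is bounded by a constant times each of $\eps_kg$ and $\eps_k\tau$, and $\sum_tw_t\lesssim\eps_kg$. Squaring the bound on $\sqrt{S_k}$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:opt}}
Double stochasticity gives $\bth^{k+1}=\bth^k+\eps_kG_k$, where $G_k=\frac1N\sum_iF_i(X_i^k,\theta_i^k)$. Replacing each $\theta_i^k$ by $\bth^k$ changes $G_k$ by at most $L\sqrt{S_k}$ in the norm $\|\cdot\|_2$. By Assumption~\ref{as:mono},
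\[
2\E\langle\bth^k,G_k\rangle\le-2\alpha R_k+2B_k+2L\sqrt{R_kS_k}\le-\alpha R_k+2B_k+\alpha\kappa^2S_k.
\]
Let $\bar\xi^k=\frac1N\sum_i\xi_i(X_i^k)$. Since $\bar F(0)=0$, we have $\|G_k\|_2\le\|\bar\xi^k\|_2+L\sqrt{V_k}$. Lemma~\ref{lem:mix}a) with $s=0$ gives $\|\E\bar\xi^k\|\le4e^{-k/\tau}\nu$. Independence of the clusters gives
\[
\E\|\bar\xi^k-\E\bar\xi^k\|^2\le\frac1{N^2}\sum_{\Ccal}\E\Big\|\sum_{i\in\Ccal}\xi_i(X_i^k)\Big\|^2\le\frac m{N^2}\sum_i\nu_i^2\le\frac{\nu^2}n.
\]
Substitute these bounds into $R_{k+1}=R_k+2\eps_k\E\langle\bth^k,G_k\rangle+\eps_k^2\|G_k\|_2^2$. \qed

\subsection{Proof of Proposition~\ref{prop:spec}}
The noise part of $H$ enters the proof of \eqref{eq:main} only through \eqref{eq:Z}, so it suffices to improve that estimate. The noise processes of different agents are now independent and centered. Therefore
\[
\rms{Z_k}^2=\frac1N\sum_{s,t<k}\eps_s\eps_t\sum_i(Q_{k,s+1}Q_{k,t+1})_{ii}\,\E\langle\xi_i(X_i^s),\xi_i(X_i^t)\rangle.
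\]
By Lemma~\ref{lem:mix}a), each expectation is at most $4\nu^2e^{-|s-t|/\tau}$ in absolute value. The spectral decomposition of $W$ and the bound $|\lambda_j|\le e^{-1/g_j}$ give
\[
\sum_i\big|(Q_{k,s+1}Q_{k,t+1})_{ii}\big|\le\sum_{j=2}^Ne^{-(k-s-1)/g_j}e^{-(k-t-1)/g_j}.
\]
For each $j$, the remaining double sum is estimated as in \eqref{eq:Z}, with $g_j$ in place of $g$. Hence $\rms{Z_k}^2\lesssim\frac{\eps_k^2\nu^2}N\sum_{j\ge2}g_j\min\{g_j,\tau\}$. \qed

\end{document}
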